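# Instance-Optimal Exact Sampling with Any Base Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning pipelines sample from a base distribution reweighted by a score that is expensive to evaluate. Plain rejection sampling is exact, but it spends at least one evaluation per sample. We determine how many evaluations $N$ exact independent samples require for *every base distribution*, when the score is Lipschitz on a doubling metric space or Hölder of any order on $\mathbb R^d$. The answer is the minimum, over finite sets $S$, of $|S|$ plus the *Rademacher complexity* of the scores that vanish on $S$. One algorithm attains this bound while seeing the base distribution only through samples. It is *instance-optimal*, with a competitive ratio linear in the doubling dimension for Lipschitz scores. The characterization also determines logarithmic factors: on the cube at smoothness $d/2$, the cost is $\Theta(\sqrt{N\log N})$ for even $d$ and $\Theta(\sqrt N\log N)$ for odd $d$.

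## 1 Introduction

Reweighted distributions appear throughout machine learning, e.g. a prior multiplied by a likelihood, or a generative model tilted by a reward. Drawing from the *base distribution* is often cheap, while evaluating the *score* requires a pass over a dataset or a call to a simulator. Many independent samples are usually needed, so one would like them to share evaluations without introducing bias or dependence.

Erraqabi, Valko, Carpentier and Maillard [12] asked how many i.i.d. samples can be generated from a given number of evaluations of a smooth density. Achddou, Lam-Weil, Carpentier and Blanchard [1] gave a nearly minimax answer among rejection samplers that evaluate every proposal, for positive densities on a cube with Hölder exponent at most one. This leaves open the power of *unrestricted samplers*. It also leaves open how the cost depends on the *geometry of the base distribution*, which may be clustered, heavy-tailed or supported on an unknown manifold.

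### 1.1 Our Contributions

We answer both questions for bounded smooth scores. Theorem 2.1 shows that the cost of $N$ exact samples is, up to factors independent of $N$ and of the base distribution $\mu$,
$$M_N(\mu)=1+\inf_{S\text{ finite}}\Big(|S|+\mathbb E\sup_{g\in\mathcal F,\ g|_S=0}\ \sum_{i=1}^N\sigma_i g(Z_i)\Big).\tag{1}$$
Here $\mathcal F$ is the smoothness class, the $Z_i$ are i.i.d. from $\mu$, and the $\sigma_i$ are independent uniform signs.

We first design a basic mechanism that makes the accept/reject decisions for a whole *block* of proposals at once. Its cost is governed by the Rademacher complexity of the block, however many proposals the block contains. Our main algorithm adapts the blocks to the proposals it has drawn, and needs no description of $\mu$.

The upper and lower bounds meet in one object, a *dominating measure*. The expected locations of the evaluations of any exact sampler yield such a measure, and any such measure yields good blocks. Our algorithm therefore competes with every exact sampler, even one designed for $\mu$, on every score in the inner half of the class.

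Finally, we compute (1) in examples. Lipschitz densities on the square that are bounded away from zero cost $\Theta(\sqrt{N\log N})$ evaluations. The samplers of [1, 12] use at least $N$, and a squeeze built on a grid uses order $N^{2/3}$.

### 1.2 Related Work

The closest works are [1, 12]. The classical squeeze method [10, 14] skips an evaluation when known bounds already decide a proposal. With $m$ grid points and smoothness $s$, it costs $O(m+Nm^{-s/d})$. Other works study the cost of building an envelope [9], or of producing one approximate sample [5, 16]. Sample amplification [3] also exploits the fluctuations of a whole sample, but starts from data and is approximate.

We borrow several tools. Our acceptance test is the Poisson coin from exact simulation of diffusions [4]; see [8] for recent work on rejection with estimated likelihood ratios. Higher smoothness is handled by Fefferman's finiteness theorem [13]. The blocks are built from radii like those of Mettu and Plaxton [18], and from random partitions in the style of [15, 17]. The estimates in Section 6 adapt classical arguments for empirical processes [11] and optimal matching [2, 6].

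## 2 Problem Statement

| Notation | Description |
|---|---|
| $(\mathcal X,\rho)$, $D$ | metric space and its doubling dimension |
| $\mu$, $h$, $\pi_h$ | base distribution, score, target |
| $\mathcal F$, $\beta$ | unit smoothness ball, radius of the score class |
| $\mathcal F_S$ | members of $\mathcal F$ that vanish on $S$ |
| $\mathcal F(U)$ | members of $\mathcal F$ that vanish outside $U$ |
| $B(x,t)$, $U^\eta$ | open ball, open $\eta$-neighborhood of $U$ |
| $\Vert q\Vert$ | total mass of a measure $q$ |

*Table 1: Notation.*

Let $\mu$ be a Borel probability measure on $\mathcal X$, and fix $\beta\ge1$. An unknown *score* $h\in\beta\mathcal F$ defines the *target* $\pi_h\propto e^h\mu$. A sampler may use randomness, draw from $\mu$, and evaluate $h$ at adaptively chosen points of $\mathcal X$. It is *exact for $\mu$* if, for every $h\in\beta\mathcal F$, it halts almost surely and its output has law $\pi_h^{\otimes N}$.

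### 2.1 Smoothness Classes

We treat two settings together.

**(L)** The space $\mathcal X$ is complete, and every ball is covered by $2^D$ balls of half the radius, where $D\ge1$. The class $\mathcal F$ consists of the 1-Lipschitz functions into $[-1,1]$. Other Lipschitz constants are obtained by rescaling $\rho$. We set $s=1$ and $m=0$.

**(H)** The space is $\mathbb R^d$, so $D=O(d)$. Let $s>0$ and $m=\lceil s\rceil-1$. The class $\mathcal F$ consists of the functions whose partial derivatives of orders $0,\dots,m$ are bounded by 1, and whose derivatives of order $m$ are $(s-m)$-Hölder with constant 1.

The densities of [1] fall under (H), with $\mu$ uniform on the cube. Positive constants $c,C$ may change from line to line. They depend only on $\beta$ in (L), and only on $\beta,s,d$ in (H).

Both classes are convex, symmetric and compact under pointwise convergence. Both have the *finiteness property*: there are constants $k,A\ge1$ such that the following holds.

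> If a function on a finite set $E$ agrees with some member of $\mathcal F$ on each subset of at most $k$ points, then it agrees on all of $E$ with a member of $A\mathcal F$.

In (L), McShane's extension gives $k=2$ and $A=1$. In (H), this is Fefferman's theorem for $C^{m,\omega}(\mathbb R^d)$ with $\omega(t)=t^{s-m}$ [13].

Fix a countable dense set $\mathcal X_0\subseteq\mathcal X$, with $\mathcal X_0=\mathbb Q^d$ in (H). By equicontinuity, suprema over subclasses of $\mathcal F$ can be taken over countable subsets. Data-dependent choices below range over countable sets or compact Euclidean sets, and we make them measurably.

### 2.2 Evaluation Metrics

We write $\mathrm{cost}(\mathcal A,h)$ for the expected number of evaluations that a sampler $\mathcal A$ makes on the score $h$. Other computation is free. For $\mathcal G\subseteq\mathcal F$ and $U\subseteq\mathcal X$, let
$$R(\mathcal G,U)=\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^N\sigma_i g(Z_i)\mathbf 1\{Z_i\in U\},\qquad R(\mathcal G)=R(\mathcal G,\mathcal X).$$
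Thus $M_N(\mu)=1+\inf_S(|S|+R(\mathcal F_S))$.

**Theorem 2.1 (Characterization and Instance Optimality).** *In both settings, Algorithm 2 is exact for every $\mu$, and accesses $\mu$ only through an expected $O(N)$ draws. Let $Q_N(\mu)$ be its worst-case cost over $\beta\mathcal F$. For every $\mu$ and $N$, every sampler $\mathcal A$ that is exact for $\mu$, and every $h\in\frac\beta2\mathcal F$:*

1. $Q_N(\mu)\le CD\,M_N(\mu)$;
2. $1+\mathrm{cost}(\mathcal A,h)\ge c\,M_N(\mu)/D$;
3. $Q_N(\mu)\le CD\,(1+\mathrm{cost}(\mathcal A,h))$.

In (L), Kantorovich duality gives (1) a combinatorial meaning. We open facilities $S$ at unit price, draw $N$ points, and color them red or blue at random. Each point is either matched to one of the other color, with the pair paying its distance, or pays $\min\{1,\rho(Z_i,S)\}$. The best expected total is $M_N(\mu)-1$.

Section 3 handles one block of proposals, and Section 4 chooses the blocks. Section 5 proves the lower bound and deduces Theorem 2.1.

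## 3 A Basic Mechanism for a Block of Proposals

Ordinary rejection sampling accepts a proposal $z\sim\mu$ with probability $p(z)=e^{h(z)-\beta}/2$. We reproduce the joint law of these decisions while evaluating few of the probabilities.

Let $\ell=\log\frac p{1-p}$. By the chain rule, $\ell\in\frac K2\mathcal F$ for a constant $K$. Fix proposals $Z_1,\dots,Z_N$, and suppose that $h$ has been evaluated on a finite set $S$. Choose any $\hat\ell\in\frac K2\mathcal F$ that agrees with $\ell$ on $S$. The *residual* $u=(\ell-\hat\ell)/K$ belongs to $\mathcal F_S$. Define
$$\hat p_i=\frac{1}{1+e^{-\hat\ell(Z_i)}},\qquad \|w\|_S=\sup_{g\in\mathcal F_S}\sum_iw_ig(Z_i)\quad(w\in\mathbb R^N).$$
Vectors indexed by a block $I\subseteq[N]$ are padded with zeros.

### 3.1 Sparse Probes

A *probe* is a linear functional $\theta$ that uses the values at no more than $k$ points of $S\cup\{Z_1,\dots,Z_N\}$, and satisfies $|\theta(g)|\le1$ for all $g\in\mathcal F$. In (L), an example is $(g(x)-g(y))/\rho(x,y)$. Computing $\theta(u)$ takes at most $k$ evaluations of $h$.

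**Lemma 3.1 (Decomposition into Probes).** *For every $w\in\mathbb R^N$ there are finitely many probes $\theta_j$ and weights $\gamma_j\ge0$, with $\sum_j\gamma_j=A\|w\|_S$, such that*
$$\sum_iw_ig(Z_i)=\sum_j\gamma_j\theta_j(g)\qquad\text{for all }g\in\mathcal F_S.$$

*Proof.* See Appendix A. ∎

### 3.2 Exactness and Cost Guarantees

Let $\hat P$ be the law of independent Bernoulli$(\hat p_i)$ variables, $i\in I$. For $\xi\in\{0,1\}^I$, put $W(\xi)=AK\|\xi-\hat p_I\|_S$. Both objects are known without further evaluations.

> **Algorithm 1: Block Decisions**
>
> **Input:** a block $I$, the proposals, $S$ and $\hat\ell$.
>
> 1. Draw $\xi\in\{0,1\}^I$ with probability proportional to $\hat P(\xi)e^{W(\xi)}$.
> 2. Apply Lemma 3.1 to $w=K(\xi-\hat p_I)$, so that $\sum_j\gamma_j=W(\xi)$.
> 3. Draw a Poisson$(2W(\xi))$ number of independent probes, choosing $\theta_j$ with probability proportional to $\gamma_j$.
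> 4. Let each drawn probe $\theta$ pass independently with probability $(1+\theta(u))/2$.
> 5. If all pass, **return** $\xi$. Otherwise go to step 1.

**Theorem 3.2 (Cost of a Block).** *Algorithm 1 returns independent Bernoulli$(p(Z_i))$ variables, $i\in I$. Its expected number of evaluations is at most $k\Psi_S(I)$, where*
$$\Psi_S(I)=\mathbb E_\sigma\, e^{2AK\|\sigma_I\|_S}-1.$$

*Proof.* See Appendix B. ∎

## 4 An Adaptive Sampling Protocol

The bound in Theorem 3.2 is exponential in the complexity of the block. We therefore need blocks of bounded complexity, whose complexities add up to little more than (1). How can we find them when $\mu$ has no regularity at all?

### 4.1 Finding Blocks from a Dominating Measure

Call a finite Borel measure $q$ *dominating* if
$$R(\mathcal F(U))\le q(U)\qquad\text{for every open }U\text{ with }q(U)<1.\tag{2}$$
Such a measure records where the Rademacher complexity is located. The probes provide one.

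**Lemma 4.1 (Existence).** *There is a dominating measure of mass at most $CM_N(\mu)$.*

*Proof.* See Appendix C. ∎

**Lemma 4.2 (Localization).** *If $q$ is dominating, there are a finite set $S\subseteq\mathcal X_0$ and a countable Borel partition $\mathcal U$ of $\mathcal X$ such that*
$$|S|\le C\|q\|,\qquad \sup_{U\in\mathcal U}R(\mathcal F_S,U)\le C,\qquad \sum_{U\in\mathcal U}R(\mathcal F_S,U)\le C(1+D\|q\|).$$

*Proof.* See Appendix D. ∎

In (L), the bound on each cell is independent of $D$. This keeps the dimension out of the exponent in Theorem 3.2.

### 4.2 Choosing Blocks from the Proposals

The algorithm does not need $q$. It can compute $\Psi_S(I)$ from the proposals, so it minimizes its own cost bound.

> **Algorithm 2: Adaptive Exact Sampling**
>
> **Input:** $N$, sample access to $\mu$, and evaluation access to $h$.
>
> 1. Draw fresh proposals $Z_1,\dots,Z_N$ from $\mu$.
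> 2. Choose a finite $S\subseteq\mathcal X_0$ and a partition $\mathcal P$ of $[N]$ that bring $|S|+\sum_{I\in\mathcal P}\Psi_S(I)$ within 1 of its infimum.
> 3. Evaluate $h$ on $S$, and choose $\hat\ell$.
> 4. Run Algorithm 1 independently on each $I\in\mathcal P$.
> 5. Append the $Z_i$ with $\xi_i=1$ to a list, in order of $i$.
> 6. If the list has at least $N$ entries, **return** the first $N$. Otherwise go to step 1.

**Theorem 4.3 (Total Cost).** *Algorithm 2 is exact, and its expected number of rounds is at most $1+2e^{2\beta}$. For every dominating $q$ and every $h\in\beta\mathcal F$, its cost is at most $C(1+D\|q\|)$.*

*Proof.* See Appendix E. ∎

## 5 A Lower Bound for Every Exact Sampler

A run that makes no evaluation in $U$ is also a run on every score that differs from $h$ only inside $U$. Exactness bounds the probability of its output under all of these scores simultaneously. For each output, we may therefore use the score that makes it least likely. This optimization is the supremum of an empirical process over $\mathcal F(U)$.

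**Theorem 5.1 (Evaluations Dominate).** *Let $\mathcal A$ be exact for $\mu$, and let $h\in\frac\beta2\mathcal F$ satisfy $\mathrm{cost}(\mathcal A,h)<\infty$. Let $\kappa(U)$ be the expected number of evaluations that $\mathcal A$ makes in $U$ on the score $h$. Then $C(\kappa+\pi_h)$ is dominating.*

*Proof.* See Appendix F. ∎

*Proof of Theorem 2.1.* Theorem 4.3 gives exactness and the number of draws. Together with Lemma 4.1 it gives part 1.

For the other parts we may assume that $\mathrm{cost}(\mathcal A,h)$ is finite. Theorem 5.1 provides a dominating $q$ of mass $C(1+\mathrm{cost}(\mathcal A,h))$, and Theorem 4.3 gives part 3. Since $R(\mathcal F_S)\le\sum_UR(\mathcal F_S,U)$, Lemma 4.2 gives $M_N(\mu)\le C(1+D\|q\|)$. This proves part 2. ∎

## 6 Rates for Specific Base Distributions

In this section, constants may also depend on $D$ and on the regularity parameters of $\mu$. By Theorem 2.1, each rate below is the optimal number of evaluations as $N\to\infty$.

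### 6.1 The Effect of Intrinsic Dimension

Say that $\mu$ is *$\alpha$-regular*, for $\alpha>0$, if $\mu(B(x,t))\asymp t^\alpha$ for all $x$ in its support and all $0<t\le1$. Examples include volume on a compact manifold and the Cantor measure.

**Theorem 6.1 (Regular Base Distributions).** *In both settings, if $\mu$ is $\alpha$-regular, then*
$$M_N(\mu)\asymp\begin{cases}N^{\alpha/(2s+\alpha)},&\alpha<2s,\\ N^{1-s/\alpha},&\alpha>2s.\end{cases}$$
*If $\alpha=2s$, then $c\sqrt N\le M_N(\mu)\le C\sqrt N\log N$.*

*Proof.* See Appendix G. ∎

Algorithm 2 attains these rates without knowing $\alpha$ or the support.

### 6.2 The Effect of Parity

At $\alpha=2s$, the ratio of dimension to smoothness no longer determines the cost.

**Theorem 6.2 (Critical Smoothness).** *In (H), let $s=d/2$ and let $\mu$ be uniform on $[0,1]^d$. Then*
$$M_N(\mu)\asymp\begin{cases}\sqrt{N\log N},&d\text{ even},\\ \sqrt N\,\log N,&d\text{ odd}.\end{cases}$$

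*Proof.* See Appendix H. ∎

For example, consider the square with its Euclidean metric and the interval with the metric $|x-y|^{1/2}$. Their balls have comparable masses at every scale, yet sampling with Lipschitz scores is harder on the interval by a factor of order $\sqrt{\log N}$.

## 7 Broader Impact

Our results show that savings in score evaluations need not bias the output, even in rare regions of the space. This guarantee requires a valid smoothness bound. If the score violates that bound, the sampler may be biased without detecting it. The savings also fade when the intrinsic dimension is large, and our constants grow rapidly with $\beta$.

## 8 Conclusions

For bounded smooth scores, the cost of exact independent samples is a Rademacher complexity, reduced by evaluations bought at unit price. This holds for every base distribution, and one algorithm is competitive on all of them.

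Some local structure in the class is necessary. Let $\mu$ be uniform on $N$ points and let $\mathcal F$ be the Euclidean unit ball. Then (1) is at most $1+\sqrt N$. However, the proof of Theorem 5.1 still applies, and (2) on singletons forces $\Omega(N)$ evaluations.

Three questions remain open. We do not know whether the factor $D$ is necessary. We count evaluations only, and do not give a polynomial-time implementation. Finally, our lower bound uses exactness, so approximate samplers may obey a different characterization.

## A Proof of Lemma 3.1

Let $E=S\cup\{Z_1,\dots,Z_N\}$. For every $E'\subseteq E$, the restriction $\mathcal F|_{E'}$ is compact, convex and symmetric, and has nonempty interior. The probes therefore form a compact symmetric set. They define a norm $\|v\|_*=\max_\theta|\theta(v)|$ on $\mathbb R^E$, whose dual unit ball is their convex hull.

Suppose that $\|v\|_*\le1$ and $v|_S=0$. By the bipolar theorem, $v$ agrees with a member of $\mathcal F$ on every set of at most $k$ points. By the finiteness property, it agrees on $E$ with a member of $A\mathcal F_S$.

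Hence $v\mapsto\sum_iw_iv(Z_i)$ has norm at most $A\|w\|_S$ on the subspace $\{v:v|_S=0\}$. By Hahn–Banach, it extends to $\mathbb R^E$ with the same norm. The extension is a nonnegative combination of finitely many probes, with total weight at most $A\|w\|_S$. Assign any remaining weight to the zero probe. ∎

## B Proof of Theorem 3.2

Put $T(\xi)=K\sum_{i\in I}(\xi_i-\hat p_i)u(Z_i)$. Given $\xi$, the number of failing probes is Poisson with mean
$$\sum_j\gamma_j(1-\theta_j(u))=W(\xi)-T(\xi).$$
A trial therefore succeeds with probability $e^{T(\xi)-W(\xi)}$. The output law is proportional to $\hat P(\xi)e^{T(\xi)}$, and hence to $\exp(\sum_i\xi_i\ell(Z_i))$. This is the required product law.

Let $\Gamma=\mathbb E_{\hat P}e^W$. Since $\mathbb E_{\hat P}T=0$, Jensen's inequality shows that the success probability $\mathbb E_{\hat P}e^T/\Gamma$ is at least $1/\Gamma$. A trial uses $2\mathbb E_{\hat P}[We^W]/\Gamma$ probes in expectation. By Wald's identity, the expected total number of probes is at most
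$$2\mathbb E_{\hat P}[We^W]\le\mathbb E_{\hat P}e^{2W}-1,$$
where we used $x\le\sinh x$.

Under $\hat P$, the variables $\xi_i-\hat p_i$ are independent, centered and in $[-1,1]$. We can thus couple them with independent uniform signs so that $\mathbb E[\sigma_I\mid\xi]=\xi-\hat p_I$. The function $e^{2AK\|\cdot\|_S}$ is convex, so $\mathbb E_{\hat P}e^{2W}-1\le\Psi_S(I)$. Each probe costs at most $k$ evaluations. ∎

## C Proof of Lemma 4.1

Choose $S$ with $|S|+R(\mathcal F_S)\le M_N(\mu)$. For random $(Z,\sigma)$, apply Lemma 3.1 with $w=\sigma$, and let $E_j$ be the set of points used by $\theta_j$. Define
$$q(U)=|S\cap U|+\mathbb E\sum_j\gamma_j|E_j\cap U|.$$
Then $\|q\|\le|S|+kA\,R(\mathcal F_S)\le CM_N(\mu)$.

If $q(U)<1$, then $U\cap S=\emptyset$, so $\mathcal F(U)\subseteq\mathcal F_S$. Every $g\in\mathcal F(U)$ satisfies
$$\sum_i\sigma_ig(Z_i)=\sum_j\gamma_j\theta_j(g)\le\sum_j\gamma_j\mathbf 1\{E_j\cap U\ne\emptyset\}.$$
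Taking the supremum over $g$ and then the expectation proves (2). ∎

## D Proof of Lemma 4.2

We begin with partitions at a single scale.

**Lemma D.1.** *Let $q'$ be a finite measure, let $\Delta>0$, and put $\delta=\Delta/(48D)$. There is a countable Borel partition of $\mathcal X$ into sets $U$ of diameter at most $\Delta$ with $\sum_Uq'(U^\delta)\le3\|q'\|$.*

*Proof.* Take a maximal $\Delta/8$-separated set of centers. A ball of radius $\Delta$ contains at most $2^{5D}$ centers. Let $J=\lceil5D\rceil$. Around each center $z$, consider the balls of radii
$$t_j=\Delta/4+2\delta j\le\Delta/2,\qquad j=0,\dots,J.$$
Give each ball an independent exponential arrival time of rate $2^{-j}$. Every point lies in a finite, nonempty family of these balls. Assign it to the earliest one.

Fix $y\in\mathcal X$. Call a ball *covering* if $\rho(z,y)+\delta\le t_j$, and *touching* if $\rho(z,y)<t_j+\delta$. The covering balls have total rate $w\ge1$, because some center is within $\Delta/8$ of $y$. If a ball with $j<J$ is touching, then the next ball around the same center is covering. The touching balls therefore have total rate at most $2w+2^{5D-J}\le3w$.

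If $y\in U^\delta$, then the ball defining $U$ is touching and arrives no later than every covering ball. For a ball of rate $\lambda$, the latter event has probability at most $\lambda/w$. Thus $y$ lies in at most 3 of the sets $U^\delta$ in expectation. Integrate against $q'$, and choose a realization that does not exceed the mean. ∎

**The evaluation set.** Let $r_0$ be the largest power of two not exceeding $N^{-1/s}$. Define $r(x)$ by clipping
$$\inf\{t>0:q(B(x,t))\ge1\}$$
to $[r_0,1]$, with $\inf\emptyset=\infty$. The function $r$ is 1-Lipschitz and has two further properties:

- If $r(x)<1$, then $q(B(x,2r(x)))\ge1$.
- If $r(x)>r_0$, then $q(B(x,t))<1$ for all $t<r(x)$.

Consider the balls $B(x,2r(x))$ with $r(x)<1$. Process the dyadic ranges of $r(x)$ in increasing order, each time extending a disjoint subfamily maximally. At most $\|q\|$ balls are selected. The ball of any $x$ with $r(x)<1$ meets a selected ball whose center $y$ has $r(y)\le2r(x)$. In particular, $\rho(x,y)\le6r(x)$.

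Move each selected center by at most $r_0$ into $\mathcal X_0$. In (L), let $S$ be the resulting set. In (H), let $S$ be the union of the grids $y+r_0\{0,\dots,m\}^d$ over the resulting points $y$. Then $|S|\le C\|q\|$. We claim that every $g\in\mathcal F_S$ satisfies
$$|\partial^\nu g(x)|\le Cr(x)^{s-|\nu|}\qquad(x\in\mathcal X,\ |\nu|\le m).\tag{3}$$

This is immediate when $r(x)=1$. Otherwise, in (L) it follows from $|g(x)|\le\rho(x,S)\le7r(x)$. In (H), the Taylor polynomial of $g$ at $y$ is $O(r_0^s)$ on the grid, because $g$ vanishes there. The grid determines polynomials of degree $m$, so rescaling gives $|\partial^\nu g(y)|\le Cr_0^{s-|\nu|}$. Taylor expansion from $y$ to $x$ proves (3).

**The partition.** One cell is $U_0=\{r=r_0\}$. By (3),
$$R(\mathcal F_S,U_0)\le CNr_0^s\le C.$$
For each power of two $t\in(r_0,1]$, let $q_t$ be the restriction of $q$ to $\{t/4<r\le2t\}$. Note that $\sum_t\|q_t\|\le3\|q\|$. Apply Lemma D.1 to $q_t$ with $\Delta=t/16$, and intersect its cells with $\{t/2<r\le t\}$. The nonempty intersections, over all $t$, complete $\mathcal U$.

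**The bounds.** Fix such a cell $U$ and a point $x\in U$. We have $U^\Delta\subseteq B(x,t/8)$. This ball has $q$-mass less than 1, and $t/4<r\le2t$ throughout it.

For $\eta\in\{\delta,\Delta\}$, choose a cutoff $\varphi$ that equals 1 on $U$ and vanishes outside $U^\eta$. We can arrange that
$$\varphi g\in C\,\frac t\eta\,\mathcal F(U^\eta)\qquad\text{for all }g\in\mathcal F_S.\tag{4}$$
In (L), take $\varphi=(1-\rho(\cdot,U)/\eta)_+$ and use $|g|\le Ct$ on $U^\eta$. In (H), take a mollified indicator whose derivatives of order $j\le m+1$ are $O(\eta^{-j})$. Here $t/\eta$ is bounded in terms of $d$, so (4) follows from (3) and the product rule after rescaling by $t$.

Apply Jensen's inequality to the signs of the points outside $U$, and then use (4) and (2):
$$R(\mathcal F_S,U)\le\mathbb E\sup_{g\in\mathcal F_S}\sum_i\sigma_i(\varphi g)(Z_i)\le C\,\frac t\eta\,q(U^\eta).$$
With $\eta=\Delta$, the right side is at most $C$. With $\eta=\delta$, it is at most $CD\,q_t(U^\delta)$. By Lemma D.1, the latter bounds sum to at most $CD\sum_t\|q_t\|\le CD\|q\|$. ∎

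## E Proof of Theorem 4.3

We first record moment bounds that are also used in the lower bounds.

**Lemma E.1.** *Let $X_1,\dots,X_N$ be i.i.d., and let $\mathcal G$ be a countable symmetric class of centered functions bounded by 1. Put*
$$V=\sup_{g\in\mathcal G}\sum_ig(X_i),\qquad a=\mathbb EV,\qquad v=N\sup_{g\in\mathcal G}\mathbb Eg(X_1)^2.$$
*Then:*

1. $v\le2a+4a^2$;
2. $\log\mathbb Ee^{\lambda V}\le\lambda a+4a(1+a)e^\lambda$ *for all $\lambda\ge0$;*
3. $\mathbb E\min\{1,V\}\ge a/(20(1+a))$.

*Proof.* Fix $g$, and let $T=\sum_ig(X_i)$ have variance $b$. Symmetry of the class gives $\mathbb E|T|\le a$. By Hölder's inequality,
$$b^3\le(\mathbb E|T|)^2\,\mathbb ET^4\le a^2(3b^2+b).$$
Thus $b\le2a$ if $b\le1$, and $b\le4a^2$ otherwise. This proves part 1.

Bousquet's inequality [7, Theorem 12.5] states that, for $\lambda\ge0$,
$$\log\mathbb Ee^{\lambda(V-a)}\le(v+2a)(e^\lambda-1-\lambda).$$
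Part 2 follows. Letting $\lambda\downarrow0$ gives $\operatorname{Var}V\le v+2a$, and so $\mathbb EV^2\le5a(1+a)$. For part 3, take expectations in $\min\{1,V\}\ge tV-t^2V^2$ with $t=1/(10(1+a))$. ∎

By Theorem 3.2, given the proposals, the decisions are independent with probabilities $p(Z_i)$. The list therefore has the same law as in ordinary rejection sampling, and the output has law $\pi_h^{\otimes N}$. Since $p\ge e^{-2\beta}/2$, the expected number of rounds is at most $1+2e^{2\beta}$.

Take $S$ and $\mathcal U$ from Lemma 4.2. The nonempty blocks $I_U=\{i:Z_i\in U\}$ form a candidate in step 2. Apply part 2 of Lemma E.1, with $\lambda=2AK$, to the functions
$$(\sigma,z)\mapsto\sigma g(z)\mathbf 1\{z\in U\},\qquad g\in\mathcal F_S.$$
Here $a=R(\mathcal F_S,U)\le C$, so $\mathbb E_Z\Psi_S(I_U)\le CR(\mathcal F_S,U)$. The expected cost of one round is thus at most
$$k\Big(1+|S|+C\sum_UR(\mathcal F_S,U)\Big)\le C(1+D\|q\|).$$
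The rounds are i.i.d., so Wald's identity completes the proof. ∎

## F Proof of Theorem 5.1

Write $\pi=\pi_h$ and $\pi g=\int g\,d\pi$. Fix an open set $U$. For $Y\sim\pi^{\otimes N}$, let
$$V(Y)=\sup_{g\in\mathcal F(U)}\frac12\sum_i(g(Y_i)-\pi g),$$
and let $a$ and $v$ be the corresponding quantities in Lemma E.1.

**The sampler must evaluate in $U$.** Let $P'$ be the subprobability law of the output on the event that $\mathcal A$, run on $h$, makes no evaluation in $U$.

For $g\in\mathcal F(U)$, the score $h'=h-g/2$ belongs to $\beta\mathcal F$ and equals $h$ outside $U$. With the same randomness, the runs on $h$ and $h'$ coincide on this event. Exactness gives $P'\le\pi_{h'}^{\otimes N}$. By Jensen's inequality,
$$\frac{dP'}{d\pi^{\otimes N}}(Y)\le\frac{e^{-\frac12\sum_ig(Y_i)}}{(\pi e^{-g/2})^N}\le e^{-\frac12\sum_i(g(Y_i)-\pi g)}$$
almost surely. Taking the infimum over a countable dense set of $g$ bounds this density by $e^{-V}$. By Lemma E.1,
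$$\kappa(U)\ge1-\|P'\|\ge\mathbb E[1-e^{-V}]\ge\tfrac12\mathbb E\min\{1,V\}\ge\frac a{40(1+a)}.$$

Suppose from now on that $\kappa(U)+\pi(U)<1/80$. Then $a<1$, and hence $a\le80\kappa(U)$ and $v\le6a$.

**Passing to Rademacher sums.** For $g\in\mathcal F(U)$, Cauchy–Schwarz gives $(\pi g)^2\le\pi(U)\,\pi(g^2)$. Since $\pi(U)\le1/2$, it follows that $\pi(g^2)\le2\operatorname{Var}_\pi g$. Therefore
$$N(\pi g)^2\le8\pi(U)v\le48\pi(U)a.$$
The standard symmetrization inequality for centered functions now yields
$$\mathbb E\sup_{g\in\mathcal F(U)}\sum_i\sigma_ig(Y_i)\le4a+\sqrt N\sup_{g\in\mathcal F(U)}|\pi g|\le8a+4\pi(U).\tag{5}$$

**Passing from $\pi$ to $\mu$.** Let $R_j$ be the Rademacher complexity of $\mathcal F(U)$ with $j$ draws from $\mu$. This sequence is nondecreasing and subadditive, so $R_j\ge\frac j{2N}R_N$ for $0\le j\le N$.

Since $\pi\ge e^{-\beta}\mu$, each $Y_i$ can be generated from a mixture that uses $\mu$ with probability $e^{-\beta}$. Average out the signs of the points drawn from the other component. By Jensen's inequality, the left side of (5) is at least
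$$\mathbb ER_J\ge\tfrac12e^{-\beta}R(\mathcal F(U)),\qquad J\sim\mathrm{Bin}(N,e^{-\beta}).$$

We have shown that $R(\mathcal F(U))\le C(\kappa(U)+\pi(U))$ whenever $\kappa(U)+\pi(U)<1/80$. Taking $C\ge80$ proves (2) for $q=C(\kappa+\pi)$. ∎

## G Proof of Theorem 6.1

**Upper bounds.** The support has $t$-nets of size $O(t^{-\alpha})$. On a $2^{-j}$-net, record each derivative $\partial^\nu g$, $|\nu|\le m$, to accuracy $2^{-j(s-|\nu|)}$. Given the record at level $j-1$, smoothness leaves $O(1)$ choices per net point. Summing over levels shows that the log covering number of $\mathcal F$, at accuracy $\epsilon\le1$ in the uniform norm on the support, is $O(\epsilon^{-\alpha/s})$.

If the members of $\mathcal F_S$ are bounded by $b$ on the support, Dudley's entropy bound gives, for $0\le\epsilon\le b$,
$$R(\mathcal F_S)\le CN\epsilon+C\sqrt N\int_\epsilon^b x^{-\alpha/(2s)}\,dx.$$
For $\alpha\ge2s$, take $S=\emptyset$, $b=1$ and $\epsilon=N^{-s/\alpha}$.

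For $\alpha<2s$, let $S$ be a $t$-net. In (H), replace each net point $y$ by the grid $y+t\{0,\dots,m\}^d$. As in (3), we may take $b=Ct^s$. With $\epsilon=0$,
$$M_N(\mu)\le Ct^{-\alpha}+C\sqrt N\,t^{s-\alpha/2}.$$
Choose $t=N^{-1/(2s+\alpha)}$.

**Lower bounds.** Let $N^{-1/\alpha}\le t\le1/2$. There are $n\ge ct^{-\alpha}$ disjoint balls of radius $t$ centered in the support. Either $|S|\ge n/2$, or at least half of these balls avoid $S$.

In the second case, place a bump $\psi$ on each ball that avoids $S$, with $0\le\psi\le1$ and $\psi\ge1/2$ on the concentric ball of radius $t/2$. Use tents in (L), and rescaled copies of one smooth bump in (H). Every signed sum of the functions $ct^s\psi$ belongs to $\mathcal F_S$.

Since $Nt^\alpha\ge1$, part 1 of Lemma E.1 gives $\mathbb E|\sum_i\sigma_i\psi(Z_i)|\ge c\sqrt{Nt^\alpha}$. Choosing the best sign for each bump yields
$$M_N(\mu)\ge c\min\{t^{-\alpha},\ \sqrt N\,t^{s-\alpha/2}\}.$$
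Take $t=N^{-1/(2s+\alpha)}$ if $\alpha\le2s$, and $t=N^{-1/\alpha}$ otherwise. ∎

## H Proof of Theorem 6.2

**Upper bounds.** Theorem 6.1 covers odd $d$. For even $d$, the smoothness $s$ is an integer, and we take $S=\emptyset$.

Multiply $g\in\mathcal F$ by a fixed smooth cutoff that equals 1 on the cube, and regard the product as a function on a larger torus. Its weak derivatives through order $s$ are bounded. Parseval's identity gives
$$\sum_\omega(1+|\omega|)^{d}|\hat g(\omega)|^2\le C.$$
By Jackson's theorem, a de la Vallée Poussin mean of degree $O(N^{1/d})$ approximates it uniformly within $CN^{-s/d}=CN^{-1/2}$. The coefficients of this mean are no larger in modulus than those of the function. For every character $e_\omega$, we have $\mathbb E|\sum_i\sigma_ie_\omega(Z_i)|^2=N$. By Cauchy–Schwarz,
$$R(\mathcal F)\le C\sqrt N+C\Big(N\sum_{|\omega|\le CN^{1/d}}(1+|\omega|)^{-d}\Big)^{1/2}\le C\sqrt{N\log N}.$$

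**Setup for the lower bounds.** We may assume that $N$ is large and $|S|\le N^{2/3}$. Use the $L\asymp\log N$ dyadic levels $l$ with $N^{3/4}\le2^{ld}\le N$. At each level, at least half of the dyadic cubes are *free*, meaning that they contain no point of $S$.

Fix a nonzero smooth bump $0\le\psi\le1$ with compact support in $(0,1)^d$. Let $\psi_Q$ be its copy on the cube $Q$, and let $T_Q=\sum_i\sigma_i\psi_Q(Z_i)$. As in Appendix G, $\mathbb E|T_Q|\ge c\sqrt{N2^{-ld}}$. Since $s=d/2$, each level satisfies
$$2^{-ls}\,\mathbb E\sum_{Q\text{ free}}|T_Q|\ge c\sqrt N,\qquad \mathbb E\sum_QT_Q^2\le N.\tag{6}$$
Define
$$g_l=2^{-ls}\sum_{Q\text{ free at level }l}\operatorname{sign}(T_Q)\,\psi_Q.$$
Each $g_l$ vanishes on $S$.

**Odd dimension.** Here $s=m+1/2$. The derivatives of $\sum_lg_l$ through order $m$ are bounded by geometric series. For $|\nu|=m$,
$$\sum_l|\partial^\nu g_l(x)-\partial^\nu g_l(y)|\le C\sum_l2^{-l/2}\min\{1,2^l|x-y|\}\le C|x-y|^{1/2}.$$
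Thus $c\sum_lg_l\in\mathcal F_S$, and (6) gives $R(\mathcal F_S)\ge cL\sqrt N$.

**Even dimension.** We use a stopping argument in the manner of [2]. Let $H_l$ be the tensor of derivatives of order $s$ of $g_l/\sqrt L$. It is bounded by $C/\sqrt L$ and has Lipschitz constant at most $C2^l/\sqrt L$. It has mean zero on every cube of level $l$. These facts give
$$\Big|\int\langle H_j,H_l\rangle\Big|\le C2^{-|j-l|}/L.$$
Hence $H=\sum_lH_l$ satisfies $\int|H|^2\le C$ for every choice of signs.

Fix a large constant $\Lambda$. Call a cube *kept* if the average of $H$ has norm at most $\Lambda$ on it and on each of its dyadic ancestors. The maximal cubes that violate this bound are disjoint, so their total volume is at most $\int|H|^2/\Lambda^2$. At level $l$, at most $C2^{ld}/\Lambda^2$ cubes are therefore not kept.

Let $g$ be obtained from $L^{-1/2}\sum_lg_l$ by retaining only the terms of kept cubes. Fix a point $x$. The levels at which its cube is kept form an initial segment. If this segment is empty, all derivatives of $g$ vanish at $x$. Otherwise, let $l$ be its last level and let $Q\ni x$ be the corresponding cube. The derivative tensor of order $s$ of $g$ at $x$ is $\sum_{j\le l}H_j(x)$.

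The average of $H$ on $Q$ equals that of $\sum_{j<l}H_j$. The latter function oscillates on $Q$ by at most $C\sum_{j<l}2^{j-l}\le C$. Thus the tensor has norm at most $\Lambda+C$. Lower derivatives are bounded by geometric series, so $g\in C(\Lambda+1)\mathcal F_S$.

By Cauchy–Schwarz and (6), at each level
$$2^{-ls}\,\mathbb E\sum_{Q\text{ not kept}}|T_Q|\le C\sqrt N/\Lambda.$$
For a sufficiently large constant $\Lambda$, this is at most half of the lower bound in (6). Summing over levels gives $\mathbb E\sum_i\sigma_ig(Z_i)\ge c\sqrt{LN}$. Hence $R(\mathcal F_S)\ge c\sqrt{N\log N}$. ∎
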